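# The exact threshold of graph convolution followed by PCA in the neural-prior stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the neural-prior stochastic block model a perceptron assigns the nodes to two communities according to their features. Graph convolution followed by principal component analysis (PCA) does visibly worse on this model than message passing. We ask whether a better filter or a deeper network can close the gap. We take Gaussian features, Gaussian or binary perceptron weights, bounded average degree, and a graph too noisy to reveal the communities by itself. We find the exact ratio $\alpha_+$ of nodes to features at which the principal component can start to correlate with the communities. Above $\alpha_+$ one linear convolution suffices. Below $\alpha_+$ every convolution fails. So does every network of bounded depth, polynomial size, bounded layer norms and smooth activations, provided its weights are chosen without seeing the features and its top singular value is not macroscopically degenerate. The ratio $\alpha_+$ is strictly larger than the threshold $\alpha_c$ predicted for message passing, by a factor that tends to two for weak graph signal. A signed filter does reach $\alpha_c$, and the contextual block model has no such gap.

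## 1 Introduction

A common way to cluster an attributed graph is to mix the node features along the edges and then keep the direction of largest variance. This is well suited to the contextual stochastic block model (CSBM), in which the community of a node shifts the mean of its features.

Duranthon and Zdeborová (2023) reversed the direction of this dependence. In their neural-prior model the features come first and determine the communities. For the single-layer version, the GLM–SBM, they predicted that message passing detects the communities when
$$\lambda^2\left(1+4\alpha/\pi^2\right)>1. \tag{1}$$
Here $\lambda$ is the signal-to-noise ratio of the graph and $\alpha$ is the number of nodes per feature. They also ran graph convolution followed by PCA and observed much lower accuracy.

An experiment cannot say whether this loss is a matter of tuning. We ask for the best threshold that the method can reach, over all filters and over a broad class of nonlinear networks placed before the PCA.

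The answer is a new threshold, strictly worse than (1). Its cause is the reversed dependence. The features of the GLM–SBM are white, so the graph cannot add variance to them. It can only move variance from some modes of the graph to others. Both the excess and the deficit carry information. The largest singular value is a convex function, and we prove that it can profit only from the excess. When the graph signal is weak, the deficit holds half of the signal.

The main text gives the statements and the ideas. The appendices contain the proofs.

## 2 The model and the estimators

### 2.1 Definition

**GLM–SBM.** There are $N$ nodes and $M$ features, with $N\to\infty$ and $N/M\to\alpha\in(0,\infty)$. The feature matrix is $F=X/\sqrt M$, where $X\in\mathbb R^{N\times M}$ has independent standard Gaussian entries. The perceptron weights are Gaussian or Rademacher. We normalize them, so $w$ is uniform on the unit sphere or on $\{\pm M^{-1/2}\}^M$. We set
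$$z=Xw,\qquad s_\mu=\operatorname{sign}(z_\mu).$$
Given $s$, the edges of the graph $G$ are independent, and its adjacency matrix satisfies
$$\mathbb P(A_{\mu\nu}=1\mid s)=\frac cN(1+\theta s_\mu s_\nu),\qquad \theta=\frac{\lambda}{\sqrt c}\in[-1,1].$$
We observe $G$ and $F$, and no label. Throughout, $c>0$ is fixed and $0<|\lambda|<1$. In this range the graph alone does not allow recovery (Mossel et al., 2015).

We write $\beta=2/\pi$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. "W.h.p." means with probability tending to one.

**Convolution and PCA.** A convolution is a map $F\mapsto\hat F=KF$, where the nonzero $N\times N$ matrix $K$ is any function of $G$. The principal component $u\in\mathbb R^N$ is a top left singular vector of $\hat F$, of unit norm. We measure its quality by $|u\cdot s|/\sqrt N$.

**Networks.** Fix a constant $L$. An *admissible network* starts from $X^{(0)}=X$ and computes
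$$X^{(t)}=\varphi_t\big(b_t+\mathcal A_t(X^{(0)},\dots,X^{(t-1)})\big),\quad t=1,\dots,L,\qquad \hat F=\Phi(X)=\frac{X^{(L)}}{\sqrt N}. \tag{2}$$
We require the following.

- Each $X^{(t)}$ has $N$ rows and at most $N^L$ columns.
- Each $\mathcal A_t$ is linear, with norm at most $L$ for the Frobenius norms.
- Each $\varphi_t$ is $C^2$, acts entrywise, and has $|\varphi_t'|,|\varphi_t''|\le L$.
- The maps $\mathcal A_t$ and the biases $b_t$ are arbitrary functions of $G$ and of a random seed independent of the data.

A typical layer is $\sum_jK_jX^{(t-1)}W_j$, with graph filters $K_j$ and weight matrices $W_j$. Skip connections, concatenation, centering and non-local filters are allowed.

**The edge condition.** PCA is ill-posed if a positive fraction of the singular values tie for the top. Let $X_0$ be a standard Gaussian matrix independent of everything else. Let $\sigma_1\ge\dots\ge\sigma_N$ be the square roots of the eigenvalues of $\Phi(X_0)\Phi(X_0)^T$. We use the condition

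> (E) For every $\delta\in(0,1)$ there is $\epsilon>0$ such that $\sigma_{\lceil\delta N\rceil}\le\sigma_1-\epsilon$ w.h.p.

This condition does not involve the signal. Appendix C.4 shows that it holds, after rescaling, for every convolution and for every concatenation of a fixed number of convolutions. It also holds when $\hat F\hat F^T=K_0+\xi FF^T$, with $K_0\succeq0$ bounded and $\xi>0$ fixed. This is the type of matrix used in covariate-assisted spectral clustering (Binkiewicz et al., 2017).

### 2.2 Related work

Condition (1) was obtained by linearizing message passing. It agrees with the dense analysis of Aubin et al. (2019), who also derive a spectral method from that linearization. Duranthon and Zdeborová (2024) use the replica method to show that a single-layer convolutional network, trained with labels on a dense GLM–SBM, is less accurate than the Bayes estimator. That setting has no detectability transition. Kawamoto et al. (2018) give a mean-field threshold for an untrained network on the SBM without features. We know of no earlier exact threshold for a class of graph networks on the GLM–SBM.

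The closest results concern generalized linear models with independent observations. Lu and Li (2020) found the transition of weighted covariance matrices with non-negative weights. Mondelli and Montanari (2019) allowed signed weights and optimized them. They also pointed out that non-negative weights leave a gap in phase retrieval. See Krzakala et al. (2026) for multi-index models. Our positive results adapt this line of work, and the form $T(I+T)^{-1}$ of our filters comes from it.

The main new step is the lower bound, Theorem 2. It covers non-commuting filters, several channels and nonlinear layers on a sparse graph, and it never computes the spectrum of the output. Its proof uses several known tools:

- non-reconstruction on trees (Evans et al., 2000);
- Stein's method for weakly dependent fields (Bolthausen, 1982);
- the conditioned second moment method (Perry et al., 2018);
- linearization of entrywise maps around the noise, as Feldman (2023) does for one layer.

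## 3 Two susceptibilities

Given the graph, two labels at a fixed distance $d$ have correlation close to $\theta^d$. We collect these correlations in a matrix and remove the hubs. Let $\mathcal B_R(\mu)$ be the ball of radius $R$ around $\mu$. Call $\mu$ *regular* if $|\mathcal B_R(\mu)|\le(2+2c)^R$. Set
$$(D_R)_{\mu\nu}=\begin{cases}\theta^{d(\mu,\nu)}&\text{if }1\le d(\mu,\nu)\le R\text{ and }\mu,\nu\text{ are regular},\\0&\text{otherwise.}\end{cases}$$

**Proposition 1.** *The eigenvalue distribution of $D_R$ converges in probability to a law $\varrho_R$. As $R\to\infty$, $\varrho_R$ converges in the Wasserstein distance $W_2$ to a law $\varrho$ on $[-1,\infty)$. This law has mean $0$ and second moment $\lambda^2/(1-\lambda^2)$.*

With $x_+=\max(x,0)$, we define the full and the positive susceptibility and the associated ratios:
$$\chi=\int x^2\,d\varrho=\frac{\lambda^2}{1-\lambda^2},\qquad \chi_+=\int x_+^2\,d\varrho,\qquad \alpha_c=\frac{\pi^2}{4\chi},\qquad \alpha_+=\frac{\pi^2}{4\chi_+}. \tag{3}$$
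Condition (1) reads $\alpha>\alpha_c$. The law $\varrho$ is centered and is not a point mass, so it gives weight to both half-lines. Hence
$$\alpha_c<\alpha_+<\infty .$$

The role of $D_R$ is that, given $G$, the vector $z=Xw$ has covariance close to $I+\beta D_R$. Positive eigenvalues are an excess of variance along $w$. Negative eigenvalues are a deficit.

## 4 Phase transitions of the spectral estimators

### 4.1 Networks followed by PCA, no recovery below $\alpha_+$

**Theorem 2.** *Let $\alpha<\alpha_+$ and let $\Phi$ be an admissible network.*

*(a) The top singular value does not see the signal: $\|\Phi(X)\|-\|\Phi(X_0)\|\to0$ in probability.*

*(b) If (E) holds, the principal component satisfies $u\cdot s/\sqrt N\to0$ in probability. More generally, $\mathcal R(u)\cdot s/\sqrt N\to0$ for every map $\mathcal R$ of the unit ball into itself that has bounded Lipschitz constant and depends only on $G$ and the seed.*

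In particular, (b) holds for every convolution with no further assumption.

The proof has three steps. First, the signal is a rank-one change of $X$ in a direction that the network does not know, and the network is almost affine along such a change. So $\|\hat F\|$ is almost a convex function of $z$. Second, this convex function can only increase when $z$ is replaced by a Gaussian vector whose deficit of variance has been filled in. Third, the filled-in model is contiguous to pure noise when $\alpha\beta^2\chi_+<1$.

### 4.2 One convolution, recovery above $\alpha_+$

Functions of symmetric matrices are applied to the eigenvalues.

**Theorem 3.** *Let $\alpha>\alpha_+$. Choose $\kappa$ with $(\alpha\beta\chi_+)^{-1}<\kappa<(\alpha\chi_+)^{-1/2}$, and set*
$$T=\kappa\,(D_R)_+,\qquad K=\big(T(I+T)^{-1}\big)^{1/2}.$$
*For every large enough fixed $R$ there is $\epsilon>0$ such that the principal component of $KF$ satisfies $|u\cdot s|\ge\epsilon\sqrt N$ w.h.p.*

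Thus $\alpha_+$ is the exact threshold of the class of admissible networks satisfying (E). Within this class, depth, width and nonlinearity do not improve on the threshold of one linear convolution.

**Rounding.** Let $\hat s_\mu=\operatorname{sign}(\sqrt Nu_\mu-\eta U_\mu)$, with $\eta>0$ fixed and $U_\mu$ independent and uniform on $[-1,1]$. The mean of $\hat s_\mu$ is $\sqrt Nu_\mu/\eta$ clipped to $[-1,1]$. Under the assumptions of Theorem 2(b), the overlap $q_S=|\hat s\cdot s|/N$ therefore vanishes for every $\eta$. Clipping changes $x$ by at most $x^2/4$. So in Theorem 3 we get $q_S\ge\epsilon/\eta-1/(4\eta^2)-o_P(1)$, which is positive for large $\eta$.

Theorem 2(b) also covers $\operatorname{sign}(u)$ when the fraction of entries with $\sqrt N|u_\mu|\le\eta$ vanishes as $N\to\infty$ and then $\eta\to0$. We make no claim about the signs of a localized vector.

### 4.3 Signed filter, recovery above $\alpha_c$

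PCA of $KF$ diagonalizes $F^THF$ with $H=K^TK\succeq0$. Dropping the positivity of $H$ removes the whole gap.

**Theorem 4.** *Let $\alpha>\alpha_c$. Choose $\kappa$ with $(\alpha\beta\chi)^{-1}<\kappa<(\alpha\chi)^{-1/2}$, and set*
$$T=\kappa\max(D_R,-1),\qquad H=T(I+T)^{-1}.$$
*For every large enough fixed $R$ there is $\epsilon>0$ such that the unit top eigenvector $v$ of $F^THF$ satisfies $|v\cdot w|\ge\epsilon$ and $|s\cdot Fv|\ge\epsilon\sqrt N$ w.h.p.*

Here $\kappa<\beta<1$, so $I+T$ is invertible. Since $|Fv|$ is bounded, $Fv$ can be rounded as above. In the window $\alpha_c<\alpha<\alpha_+$ the communities can thus be weakly recovered in polynomial time, while all the estimators of Theorem 2(b) fail.

## 5 Size of the gap and dense limit

The constant $\chi_+$ can be read from the Bethe Hessian (Saade et al., 2014). For $|\theta|<1$ we normalize it as
$$\mathcal H=\frac{I-\theta A+\theta^2(\mathrm{Deg}-I)}{1-\theta^2},$$
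where $\mathrm{Deg}$ is the diagonal matrix of degrees. Let $\varrho_{\mathcal H}$ be its limiting eigenvalue distribution.

**Proposition 5.**

*(a) If $|\theta|<1$, then $\chi_+=\int_{(0,1)}(y^{-1}-1)^2\,d\varrho_{\mathcal H}(y)$.*

*(b) Uniformly in $c$, we have $\alpha_+/\alpha_c=2+O(|\lambda|)$ as $\lambda\to0$, and $\alpha_+/\alpha_c\to1$ as $|\lambda|\to1$.*

*(c) For fixed $\lambda$,*
$$\lim_{c\to\infty}\chi_+=\frac{\lambda^2}{1-\lambda^2}-\int_{-2}^{|\lambda|}\Big(1-\frac1{1+\lambda^2-|\lambda|x}\Big)^2\frac{\sqrt{4-x^2}}{2\pi}\,dx .$$

For weak graph signal the best convolution therefore needs about twice as many nodes as the signed filter. By (c), the gap is not caused by sparsity.

## 6 Comparison with the contextual SBM

In the CSBM the labels are uniform and the graph is drawn as before. The features are $X=X_0+\sqrt{\omega/\alpha}\,sw^T$, where $\omega>0$ is their signal-to-noise ratio. The detectability threshold is $\lambda^2+\omega^2/\alpha=1$ (Deshpande et al., 2018; Lu and Sen, 2020). Given $G$, the vector $Xw$ now has covariance close to $I+(\omega/\alpha)(I+D_R)$. Since $\varrho$ lives on $[-1,\infty)$, there is no deficit to lose.

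**Theorem 6.** *In the CSBM let $0<|\lambda|<1$ and $\lambda^2+\omega^2/\alpha>1$. Then there are a convolution and $\epsilon>0$ such that $|u\cdot s|\ge\epsilon\sqrt N$ w.h.p.*

The two benchmarks therefore test different abilities. Convolution followed by PCA reaches the threshold of the CSBM, and cannot reach threshold (1) of the GLM–SBM.

## 7 Conclusions

The gap between the unsupervised baseline and message passing on the GLM–SBM is not only a matter of tuning. The best threshold of convolution followed by PCA is $\alpha_+$, and admissible networks satisfying (E) do not lower it. A method that also uses the directions in which the features vary too little reaches $\alpha_c$.

Our lower bound does not cover ReLU activations, dot-product attention, or weights fitted to the same features. We do not treat the point $\alpha=\alpha_+$, and we do not claim that recovery is impossible below $\alpha_c$. It would be interesting to know which self-supervised losses lead a trained network to use the deficit.

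## Appendix A. The correlation matrix

In the appendices $C$ denotes constants that do not depend on $N$.

We use the local limit of the SBM (Mossel et al., 2015; Bordenave et al., 2018). The *broadcast tree* is a Galton–Watson tree with Poisson$(c)$ offspring and root $o$. The root has a uniform label, and each child copies its parent with probability $(1+\theta)/2$. Consider a function of the labelled ball of a fixed radius, bounded by a polynomial in the size of the ball. Its average over the nodes of $G$ converges, in probability and in mean, to its expectation on the tree. Given the shape of the tree, $\mathbb E\,s_os_\nu=\theta^{d(o,\nu)}$.

### A.1 Proof of Proposition 1

Row sums give $\|D_R\|\le(2+2c)^R$. The diagonal entries of $D_R^k$ are bounded local functions. So the moments converge, and this defines $\varrho_R$.

On the tree put $\Theta=\sum_{\nu\ne o}\theta^{2d(o,\nu)}$, so that $\mathbb E\Theta=\chi$. Define
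$$\epsilon_R^2=\mathbb E\sum_{\nu\ne o}\big(\theta^{d(o,\nu)}-(D_R)_{o\nu}\big)^2\le\sum_{\ell>R}\lambda^{2\ell}+2\,\mathbb E\big[\Theta\,\mathbf 1\{o\text{ is not regular}\}\big].$$
The factor 2 comes from exchanging the two ends of a pair. By Markov's inequality, $o$ fails to be regular with probability at most $2^{-R}$. Hence $\epsilon_R\to0$.

The Hoffman–Wielandt inequality gives $W_2(\varrho_R,\varrho_{R'})\le\epsilon_R+\epsilon_{R'}$. So the limit $\varrho$ exists. It has mean $0$ and second moment $\chi$.

Now let $t$ be continuous and $T=t(D_R)$. We claim that
$$\Big|\frac{s^TTs}N-\int t(x)(1+x)\,d\varrho_R\Big|\le\epsilon_R\Big(\int t^2\,d\varrho_R\Big)^{1/2}+o_P(1). \tag{4}$$
If $t$ is a polynomial, then $s^TTs/N\to\mathbb E\sum_\nu T_{o\nu}\theta^{d(o,\nu)}$. The integral on the left equals $\mathbb E\sum_\nu T_{o\nu}(I+D_R)_{o\nu}$. So (4) follows from Cauchy–Schwarz. Uniform approximation extends it to continuous $t$.

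For bounded Lipschitz $t\ge0$ we have $s^TTs\ge0$. Then (4) gives $\int t(x)(1+x)\,d\varrho\ge0$. Thus $\varrho$ is supported on $[-1,\infty)$. ∎

We also record how to pass from $s$ to $z$. The moduli $|z_\mu|$ are i.i.d. and independent of $(G,s)$, with mean $\sqrt\beta$ and variance $1-\beta$. Let $Q$ have bounded norm and be independent of the moduli given $(G,s)$. Computing means and variances gives
$$z^TQz=\beta\,s^TQs+(1-\beta)\operatorname{tr}Q+O_P(\sqrt N),\qquad s^TQz=\sqrt\beta\,s^TQs+O_P(\sqrt N). \tag{5}$$

### A.2 Proof of Proposition 5

(a) Let $P_R$ have entries $\theta^{d(\mu,\nu)}\mathbf 1\{d(\mu,\nu)\le R\}$, and put $\mathcal E=\mathcal HP_R-I$. On the tree, direct substitution shows that column $o$ of $(1-\theta^2)\mathcal E$ vanishes outside depths $R$ and $R+1$. At these depths its entries are $\theta^{R+2}(\deg-1)$ and $-\theta^{R+1}$. Hence $\lim_N\|\mathcal E\|_F^2/N=O(\lambda^{2R})$.

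For non-real $\xi$,
$$(I-\xi\mathcal H)^{-1}\mathcal H=(P_R-\xi)^{-1}+(I-\xi\mathcal H)^{-1}\mathcal E\,(P_R-\xi)^{-1},$$
and both inverses have norms bounded in terms of $\xi$ alone. Also $\lim_N\|P_R-I-D_R\|_F^2/N\le\epsilon_R^2$. Take normalized traces, and let $N$ and then $R$ tend to infinity. This gives
$$\int\frac{y}{1-\xi y}\,d\varrho_{\mathcal H}(y)=\int\frac{d\varrho(x)}{1+x-\xi}.$$
By uniqueness of Stieltjes transforms, $\varrho$ is the image of $\varrho_{\mathcal H}$ under $y\mapsto y^{-1}-1$. This proves (a).

(b) The limiting eigenvalue law of $\theta A$ is symmetric, because trees are bipartite, and it has second moment $\lambda^2$. By Hoffman–Wielandt its $W_2$ distance to $\varrho$ is at most $(\sum_{\ell\ge2}\lambda^{2\ell})^{1/2}$. Hence
$$\Big|\sqrt{\chi_+}-\frac{|\lambda|}{\sqrt2}\Big|\le\frac{\lambda^2}{\sqrt{1-\lambda^2}},$$
which gives the first claim. The support of $\varrho$ gives $\chi-\chi_+\le1$, which gives the second.

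(c) In normalized Frobenius norm, $\mathcal H=(1+\lambda^2)I-\lambda A/\sqrt c+O(c^{-1/2})$. The limiting eigenvalue law of $A/\sqrt c$ tends to the semicircle law as $c\to\infty$. By the proof of (a), $\chi-\chi_+$ is the integral against $\varrho_{\mathcal H}$ of $(1-y^{-1})^2\mathbf 1\{y>1\}$. This function is bounded and continuous, so we may pass to the limit. ∎

## Appendix B. The labels given the graph

We call a random object *blind* if it is independent of $z$ given $G$.

### B.1 Small families of guesses

**Lemma 7.** *For every $\epsilon>0$ there is $b>0$ with the following property. For every blind family of at most $e^{bN}$ vectors in the unit ball of $\mathbb R^N$, w.h.p. all its members $x$ satisfy $|x\cdot s|\le\epsilon\sqrt N$ and $|x\cdot z|\le\epsilon\sqrt N$.*

*Proof.* Let $p(G)$ be the probability that two independent samples $s,s'$ of the labels given $G$ satisfy $s\cdot s'\ge\epsilon^2N/2$. Let $\mathcal L$ be the likelihood ratio of $G$ with respect to the Erdős–Rényi law $\mathbb Q$ of edge probability $c/N$.

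For independent uniform signs $\varsigma_\mu$ with sum $S$, expanding the square gives
$$\mathbb E_{\mathbb Q}[\mathcal L^2p]=\mathbb E\Big[\mathbf 1\{S\ge\epsilon^2N/2\}\prod_{\mu<\nu}\Big(1+\frac{\lambda^2\varsigma_\mu\varsigma_\nu}{N-c}\Big)\Big]\le\mathbb E\Big[\mathbf 1\{S\ge\epsilon^2N/2\}\,e^{\frac{\lambda^2S^2}{2(N-c)}}\Big].$$
Since $\mathbb P(S=k)\le e^{-k^2/2N}$ and $\lambda^2<1$, the right side is at most $e^{-2b_0N}$ for some $b_0>0$ and all large $N$. Hence
$$\mathbb P(p>e^{-b_0N})\le\mathbb P(\mathcal L<1/N)+N\,\mathbb E_{\mathbb Q}\big[\mathcal L^2\mathbf 1\{p>e^{-b_0N}\}\big]\le\frac1N+Ne^{-b_0N}.$$

Fix $G$ and $x$, and let $q=\mathbb P(x\cdot s>\epsilon\sqrt N\mid G)$. Two independent samples conditioned on this event have $\mathbb E\,s\cdot s'\ge\epsilon^2N$. They therefore satisfy $s\cdot s'\ge\epsilon^2N/2$ with probability at least $\epsilon^2/2$. So $q^2\epsilon^2/2\le p(G)$. A union bound over the family and its negatives proves the claim for $s$.

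For $z$, truncate the moduli at a large constant $k$. W.h.p. the discarded part has norm at most $\epsilon\sqrt N/2$. Apply the claim for $s$, with $\epsilon/(2k)$ in place of $\epsilon$, to the vectors $(x_\mu\min(|z_\mu|,k)/k)_\mu$. These are independent of $s$ given $G$, which is all that the argument used. ∎

### B.2 Filling in the deficit

Given $G$, let $\zeta$ be a centered Gaussian vector with covariance $\Sigma=I+\beta(D_R)_+$, independent of everything else.

**Lemma 8.** *Let $f:\mathbb R^N\to[0,\infty)$ be a blind convex function with $\mathbb Ef(0)<\infty$. Suppose that $\mathbb E|\nabla f(0)|^2\le C$, that $\|\nabla^2f\|\le C$, and that $\nabla^2f$ is $C$-Lipschitz in operator norm. Then*
$$\limsup_{R\to\infty}\ \limsup_{N\to\infty}\ \big[\mathbb Ef(z/\sqrt N)-\mathbb Ef(\zeta/\sqrt N)\big]\le0 .$$

*Proof.* Let $\mathcal F_\mu$ be generated by $G$, $f$, $\zeta$ and the $z_\nu$ outside $\mathcal B_R(\mu)$. Put $\bar z_\mu=\mathbb E[z_\mu\mid\mathcal F_\mu]$. Put $\Gamma_{\mu\nu}=\operatorname{Cov}(z_\mu,z_\nu\mid\mathcal F_\mu)$, which vanishes for $\nu$ outside the ball.

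**Local moments.** We first show that
$$\delta_R^2:=\limsup_N\ \mathbb E\Big[\bar z_1^2+\sum_\nu(\Gamma-I-\beta D_R)_{1\nu}^2\Big]\longrightarrow0\quad\text{as }R\to\infty. \tag{6}$$

The conditional law of the labels in the ball is proportional to $\prod(1+\theta s_\mu s_\nu)$, over the edges that touch the ball, times a factor from the non-edges. Up to a constant, the logarithm of that factor is $O\big(|\mathcal B_{R+1}|^2(1+|\sum_\nu s_\nu|)/N\big)=o_P(1)$. So in the limit we have the broadcast tree conditioned on its labels $\partial$ at depth $R+1$. The quantity inside (6) is at most $C|\mathcal B_R|$, so its expectation converges too.

On the tree, $\bar z_o=\sqrt\beta\,\mathbb E[s_o\mid\partial]$ and $\Gamma_{oo}=1-\bar z_o^2$. For $\nu\ne o$, $\Gamma_{o\nu}=\beta\operatorname{Cov}(s_o,s_\nu\mid\partial)$. We use three facts.

1. On a given tree, the mutual information between $s_o$ and $\partial$ is at most the sum of the mutual informations between $s_o$ and the single labels of $\partial$ (Evans et al., 2000). With Pinsker's inequality this gives $\mathbb E\,\mathbb E[s_o\mid\partial]^2\le2\lambda^{2(R+1)}$.

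2. For fixed $d$, conditioning on $\partial$ reweights the law of the labels in $\mathcal B_d(o)$ by $\prod_\nu(1+s_\nu x_\nu)$, over the nodes $\nu$ at depth $d$. Here $x_\nu$ is the mean of $s_\nu$ given the part of $\partial$ below $\nu$. By the first fact, $x_\nu\to0$ in probability as $R\to\infty$. Hence $\operatorname{Cov}(s_o,s_\nu\mid\partial)\to\theta^{d(o,\nu)}$ for each fixed $\nu$.

3. We always have $|\operatorname{Cov}(s_o,s_\nu\mid\partial)|\le|\theta|^{d(o,\nu)}$, a bound known from Berger et al. (2005). It is trivial if $|\theta|=1$. Otherwise put $j=\operatorname{artanh}\theta$. Given $\partial$, the labels on the path from $o$ to $\nu$ form a Markov chain with conditional means $\tanh(h_i+js_{i-1})$. Each step has slope $\frac12|\tanh(h_i+j)-\tanh(h_i-j)|\le|\theta|$.

Dominated convergence, with $\mathbb E\Theta<\infty$ and $\epsilon_R\to0$, now proves (6).

**Integration by parts.** Let $y=(\sqrt t\,z+\sqrt{1-t}\,\zeta)/\sqrt N$, for $t\in(0,1)$. Since $\operatorname{tr}\Sigma/N\le1+\|D_R\|_F/\sqrt N$, the quantity $\limsup_N\mathbb E|\nabla f(y)|^2$ is bounded uniformly in $t$ and $R$.

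Write $\mathcal B=\mathcal B_R(\mu)$, and let $y^\mu$ be $y$ with $z_{\mathcal B}$ set to zero. This vector is $\mathcal F_\mu$-measurable, and
$$\partial_\mu f(y)=\partial_\mu f(y^\mu)+\sqrt{t/N}\sum_{\nu\in\mathcal B}z_\nu\,\partial_{\mu\nu}f(y^\mu)+O(|z_{\mathcal B}|^2/N).$$
Multiply by $z_\mu-\bar z_\mu$ and take expectations. The first term vanishes and the second produces $\Gamma_{\mu\nu}$. The remainder contributes $O_R(1/N)$, and so does replacing $y^\mu$ by $y$ afterwards. Summing over $\mu$ gives
$$\frac{\mathbb E\,(z-\bar z)\cdot\nabla f(y)}{\sqrt N}=\frac{\sqrt t}N\,\mathbb E\langle\Gamma,\nabla^2f(y)\rangle+O_R(N^{-1/2}).$$
The rows of $\nabla^2f$ have norm at most $C$. By (6) and Cauchy–Schwarz,
$$\frac{\mathbb E\,z\cdot\nabla f(y)}{\sqrt N}=\frac{\sqrt t}N\,\mathbb E\langle I+\beta D_R,\nabla^2f(y)\rangle+O(\delta_R)+o(1),$$
uniformly in $t$. The constant in $O(\delta_R)$ does not depend on $R$.

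Gaussian integration by parts in $\zeta$ now yields
$$\frac d{dt}\mathbb Ef(y)=\frac{\beta}{2N}\,\mathbb E\big\langle D_R-(D_R)_+,\nabla^2f(y)\big\rangle+\frac{O(\delta_R)+o(1)}{\sqrt t}.$$
The first term is non-positive because $f$ is convex. Integrating over $t$ finishes the proof. ∎

## Appendix C. Proof of Theorem 2

The vector $z$ is independent of $w$, and $G$ depends on $(X,w)$ only through $z$. We may therefore realize the model as
$$X=X_0+\Delta(z),\qquad \Delta(y)=(y-X_0w)w^T, \tag{7}$$
where $X_0$, $w$ and $(z,G)$ are independent.

Put $\Phi_0=\Phi(X_0)$ and $\sigma_1=\|\Phi_0\|$. Let $J$ be the derivative of $\Phi$ at $X_0$. The map $\Phi$ is $C/\sqrt N$-Lipschitz for the Frobenius norms. By Gaussian concentration, $\sigma_1$ is within $o_P(1)$ of its mean $\bar\sigma$ given $G$ and the seed. So it suffices to prove the theorem with the $X_0$ of (7).

### C.1 Linearization

**Lemma 9.** *Let $y=z$ or $y=\zeta$, and let $\tau$ and $R$ be fixed. Then*
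$$\|\Phi(X_0+\tau\Delta(y))-\Phi_0-\tau J\Delta(y)\|_F=o_P(1).$$
*Moreover $\|\Phi_0+J\Delta(z)\|\ge\sigma_1-o_P(1)$.*

*Proof.* Write $\Delta=\Delta(y)$. Let $J_t$ be the derivative at $X_0$ of the argument of $\varphi_t$ in (2). It has norm at most $C$. We have
$$|\varphi(x+a+r)-\varphi(x)-\varphi'(x)a|\le L|r|+La^2.$$
By induction on the layers, the error in the lemma is at most $CN^{-1/2}\sum_t\|J_t\Delta\|_4^2$, where $\|\cdot\|_4$ is the entrywise $\ell^4$ norm. It remains to prove $\|J_t\Delta\|_4^4=o_P(N)$.

The entries of $J_t\Delta$ have the form
$$\langle Q_a,\Delta\rangle=y^TQ_aw-w^TX_0^TQ_aw .$$
The matrices $Q_a$ depend only on $G$, $X_0$ and the seed. They satisfy $\sum_a\langle Q_a,P\rangle^2\le C\|P\|_F^2$ for every $P$. In particular $\|Q_a\|_F\le C$ and $\sum_a\|Q_a\|_F^2\le CNM$. For both laws of $w$ we have $\mathbb E\,ww^T=I/M$ and the standard bounds
$$\mathbb E(x\cdot w)^4\le\frac{3|x|^4}{M^2},\qquad \mathbb E\Big(w^TPw-\frac{\operatorname{tr}P}M\Big)^4\le\frac{C\|P\|_F^4}{M^4}. \tag{8}$$

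Consider the first term. We have $\sum_a|Q_a^Ty|^2/M=\mathbb E_w\sum_a\langle Q_a,yw^T\rangle^2\le C|y|^2$. Hence
$$\mathbb E_w\sum_a(y^TQ_aw)^4\le C|y|^2\max_a\frac{|Q_a^Ty|^2}M .$$
Next, $|Q_a^Ty|^2\le C\max_x(x\cdot y)^2$, where $x$ runs over the left singular vectors of all the $Q_a$. This is a blind family of polynomial size. The maximum is $o_P(N)$, by Lemma 7 if $y=z$ and by a Gaussian tail bound if $y=\zeta$. So the first term contributes $o_P(N)$.

For the second term, (8) gives
$$\mathbb E_w\sum_a(w^TX_0^TQ_aw)^4\le\frac C{M^4}\Big(\|X_0\|_F^4+\|X_0\|^4\sum_a\|Q_a\|_F^4\Big)=O_P(1).$$
This proves the first claim.

For the second claim, let $u_0,v_0$ be top singular vectors of $\Phi_0$. Then $u_0^T(J\Delta)v_0=\langle Q,\Delta\rangle$, where $\|Q\|_F\le C/\sqrt N$ and $Q$ is independent of $w$. The same decomposition and (8) give $\langle Q,\Delta\rangle=O_P(N^{-1/2})$. ∎

### C.2 The filled-in model

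For $\tau>1$ put
$$S=2\tau(\tau-1)I+\tau^2\beta(D_R)_+\succeq0 .$$
We have $\alpha\beta^2\chi_+<1$. By Proposition 1 we can fix $\tau>1$ and $b>0$ such that, for every large $R$, $\operatorname{tr}S^2\le(1-2b)M$ w.h.p.

**Lemma 10.** *For this $\tau$ and every large $R$, $\|\Phi_0+\tau J\Delta(\zeta)\|=\sigma_1+o_P(1)$.*

*Proof.* Condition on the seed and on a graph with $\operatorname{tr}S^2\le(1-2b)M$. Consider
$$X'=X_0+\tau\Delta(\zeta)=X_0(I-ww^T)+\big(\tau\zeta+(1-\tau)X_0w\big)w^T .$$
The vector in parentheses is Gaussian with covariance $I+S$. So $X'$ has the law of $X_0+xw^T$, with $x\sim\mathcal N(0,S)$ independent of $X_0$ and $w$.

Since $\|S\|$ is bounded, the event $\Omega=\{x^TSx\le(1-b)M\}$ has probability $1-o(1)$. Condition $x$ on $\Omega$, and let primes on $x,w,\Omega$ denote an independent copy. The likelihood ratio with respect to $X_0$ then has second moment
$$\frac{\mathbb E\big[e^{(x\cdot x')(w\cdot w')}\mathbf 1_\Omega\mathbf 1_{\Omega'}\big]}{\mathbb P(\Omega)^2}\le\frac{\mathbb E\big[e^{(x\cdot x')^2/2M}\mathbf 1_\Omega\big]}{\mathbb P(\Omega)^2}=\frac{\mathbb E\big[(1-x^TSx/M)^{-1/2}\mathbf 1_\Omega\big]}{\mathbb P(\Omega)^2}\le C .$$
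We used $\mathbb E\,e^{a\,w\cdot w'}\le e^{a^2/2M}$, which holds for both laws of $w$.

By Cauchy–Schwarz, events of vanishing probability for $X_0$ have vanishing probability for $X'$. Hence $\|\Phi(X')\|=\bar\sigma+o_P(1)$. Lemma 9 concludes the proof. ∎

### C.3 The top singular value and the principal component

**Transfer to the true model.** Fix $\epsilon>0$. Take a smooth convex function $h$ that vanishes on $(-\infty,\epsilon]$, with $h(2\epsilon)>0$ and $h''$ compactly supported. Define
$$\Psi(P)=\operatorname{tr}h\left(\begin{pmatrix}0&\Phi_0+P\\(\Phi_0+P)^T&0\end{pmatrix}-\sigma_1I\right).$$
This function is convex and non-negative. It vanishes when $\|\Phi_0+P\|\le\sigma_1+\epsilon$. It is at least $h(2\epsilon)$ when $\|\Phi_0+P\|\ge\sigma_1+2\epsilon$.

Its second and third derivatives are bounded for the Frobenius norm, whatever the dimension. To see this, write $h''(x)=\int e^{i\xi x}\hat h(\xi)\,d\xi$, with $\hat h$ rapidly decreasing. On symmetric matrices, the gradient of $\operatorname{tr}h(Y)$ is
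$$h'(Y)=\int\frac{e^{i\xi Y}-I}{i\xi}\,\hat h(\xi)\,d\xi .$$
By Duhamel's formula, the $k$-th derivative of $Y\mapsto e^{i\xi Y}$ has norm at most $|\xi|^k$. Since $\Psi$ vanishes near $0$, we also get $\Psi(P)\le C\|P\|_F^2$ and $\|\nabla\Psi(P)\|_F\le C\|P\|_F$.

The map $J$ has norm at most $C/\sqrt N$. So the blind function
$$f(y)=\Psi\big(\tau J\Delta(\sqrt N y)\big)$$
satisfies the assumptions of Lemma 8. It does not depend on $R$.

For every large $R$, the variable $f(\zeta/\sqrt N)$ is bounded in $L^2$, and it vanishes w.h.p. by Lemma 10. So its mean tends to zero. Lemma 8 then gives $\mathbb Ef(z/\sqrt N)\to0$. Since $\epsilon$ was arbitrary,
$$\|\Phi_0+\tau J\Delta(z)\|\le\sigma_1+o_P(1). \tag{9}$$
By convexity of the norm, (9) also holds with $\tau$ replaced by $1$. Together with Lemma 9, this proves (a).

**The principal component.** Let $u,v$ be top singular vectors of $\Phi(X)$. Put $a_0=u^T\Phi_0v$ and $a_1=u^T(J\Delta(z))v$. Lemma 9 and (9) give
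$$a_0+a_1\ge\sigma_1-o_P(1),\qquad a_0+\tau a_1\le\sigma_1+o_P(1).$$
As $\tau>1$, we get $a_1\le o_P(1)$, and then $a_0\ge\sigma_1-o_P(1)$. So $u$ is almost a top singular vector of the blind matrix $\Phi_0$.

Fix $\delta>0$, and let $\mathcal V$ be the span of the top $\lceil\delta N\rceil$ left singular vectors of $\Phi_0$. By (E), $u$ is within $o_P(1)$ of $\mathcal V$. The unit ball of $\mathcal V$ has a blind $\epsilon$-net of size at most $(3/\epsilon)^{\lceil\delta N\rceil}$. Given $\epsilon\in(0,1)$, choose $\delta$ so small that Lemma 7 applies to the image of this net under $\mathcal R$. Then
$$\frac{|\mathcal R(u)\cdot s|}{\sqrt N}\le(1+\operatorname{Lip}\mathcal R)\,\epsilon+o_P(1).$$
This proves (b). ∎

### C.4 The edge condition for linear methods

Let $\Phi_0\Phi_0^T=K_0+\frac1N\sum_{j=1}^kK_jX_0X_0^TK_j^T$, with $k$ fixed. We treat two cases.

- Concatenated convolutions: $K_0=0$ and, after rescaling, $\max_j\|K_j\|=1$.
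- Covariate-assisted clustering: $K_0\succeq0$ is bounded, $k=1$, and $K_1$ is a multiple of $I$ that stays bounded and bounded away from zero.

It suffices to check (E) for small $\delta$. Delete $n=\lfloor\delta N/(2k)\rfloor\le M/2$ columns of $X_0$. Let $\sigma'$ and $u'$ be the new top singular value and left singular vector. The change has rank less than $\delta N$, so $\sigma_{\lceil\delta N\rceil}\le\sigma'$. The deleted columns are independent of $u'$, so
$$\sigma_1^2\ge\sigma'^2+(1-o_P(1))\frac nN\sum_{j\ge1}|K_j^Tu'|^2 .$$
In the second case the sum is bounded below. In the first case it is at least $N\sigma'^2/\|X_0\|^2$, and $\sigma'^2\ge(1-o_P(1))M/(2N)$. So it is again bounded below. Since $\sigma_1\le C$ w.h.p., (E) follows. ∎

## Appendix D. Proofs of Theorems 3, 4 and 6

### D.1 A common criterion

In Theorems 3 and 4 the interval for $\kappa$ is non-empty, by the assumption on $\alpha$. Let $\chi_*$ be $\chi_+$ in Theorem 3 and $\chi$ in Theorem 4. By Proposition 1, (4) and (5), as $N$ and then $R$ tend to infinity,
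$$\frac{\operatorname{tr}T^2}M\to\alpha\kappa^2\chi_*,\qquad \frac{z^TTz-\operatorname{tr}T}M\to\alpha\beta\kappa\chi_* .$$

In Theorem 6, $z=Xw$ is $\sqrt{\omega/\alpha}\,s$ plus an independent standard Gaussian vector. Take $T=\kappa(I+D_R)_+$. The two limits are then $\alpha\kappa^2/(1-\lambda^2)$ and $\omega\kappa/(1-\lambda^2)$. Since $\omega^2/\alpha>1-\lambda^2$, we can choose $\kappa$ so that the first is below one and the second is above one.

In all three cases, for large fixed $R$ there is $\eta>0$ such that w.h.p.
$$\frac{\operatorname{tr}T^2}M\le1-\eta,\qquad \frac{z^TTz-\operatorname{tr}T}M\ge1+\eta . \tag{10}$$
In Theorems 3 and 6, $T\succeq0$, and (4) also gives $s^TTs\ge N/C$ w.h.p.

Put $H=T(I+T)^{-1}$. Its eigenvalues $h_i$ lie in $[-C,1-1/C]$. We work in an eigenbasis of $H$ on the left, and in an orthonormal basis starting with $w$ on the right. Then $F=(z/\sqrt M,\ Z)$. The $N\times(M-1)$ matrix $Z$ has i.i.d. $\mathcal N(0,1/M)$ entries and is independent of $(G,s,z)$. The eigenbasis depends only on $G$, so Lemma 7 gives $\max_iz_i^2=o_P(N)$. For the CSBM this also uses a Gaussian tail bound.

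Set $Y=Z^THZ$. For $\ell>\max(0,\max_ih_i)$ define
$$\psi(\ell)=\ell+\frac1M\sum_i\frac{\ell h_i}{\ell-h_i},\qquad E_0=\psi(1)=1+\frac{\operatorname{tr}T}M .$$
The function $\psi$ is convex, and $\psi'(1)=1-\operatorname{tr}T^2/M\ge\eta$.

### D.2 The edge of the bulk

**Lemma 11.** *Fix $\epsilon>0$ and a constant $\ell\ge\max(0,\max_ih_i)+1/C$. Given $G$, we have $\lambda_{\max}(Y)\le\psi(\ell)+\epsilon$ except with exponentially small probability.*

*Proof.* We use the following inequality of Gordon (1985). Let $\xi_{ij}$ and $\xi'_{ij}$ be centered Gaussian arrays. Suppose their covariances agree between entries with the same $i$, and that those of $\xi$ are at least those of $\xi'$ otherwise. Then for all constants $a_{ij}$, the variable $\max_i\min_j(\xi_{ij}+a_{ij})$ is stochastically dominated by $\max_i\min_j(\xi'_{ij}+a_{ij})$. This extends to continuous processes on compact sets.

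Delete the rows with $h_i=0$, and split $x=(x_+,x_-)$ according to the sign of $h_i$. On the event $\|Z\|\le C$,
$$\lambda_{\max}(Y)=\max_{|v|=1,\,x_+}\ \min_{x_-}\ \big\{2x^TZv-x^TH^{-1}x\big\},$$
with $x_\pm$ restricted to balls of large constant radius.

Let $g_0,g,g'$ be independent standard Gaussians of the appropriate dimensions. Compare
$$\xi=\sqrt M\,x^TZv+|x|g_0\qquad\text{and}\qquad\xi'=g\cdot x+|x|\,g'\cdot v .$$
The difference of their covariances is $(|x||\tilde x|-x\cdot\tilde x)(1-v\cdot\tilde v)$. It is non-negative and vanishes when $v=\tilde v$. Restricting to $g_0\ge0$, we may therefore replace $x^TZv$ by $\xi'/\sqrt M$, at the cost of a factor 2 in the tail probability.

Now use $2|x||g'|/\sqrt M\le\ell|g'|^2/M+|x|^2/\ell$ and optimize coordinate by coordinate. The optimal $x_-$ lies in its ball when $|g|\le C\sqrt N$. We obtain the upper bound
$$\frac{\ell|g'|^2}M+\frac1M\sum_i\frac{\ell h_i}{\ell-h_i}\,g_i^2 ,$$
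which concentrates exponentially around $\psi(\ell)$. ∎

Let $f_i$ be the rows of $Z$, and $Y_i=Y-h_if_if_i^T$. Apply the lemma, with $\ell$ slightly below $1$, to $Y$ and to every $Y_i$. Since $\psi'(1)\ge\eta$, w.h.p. all these matrices have top eigenvalue at most $E_0-1/C$.

### D.3 The resolvent

Let $E\in[E_0,C]$ depend only on $G$. Put
$$\mathcal G=(E-Y)^{-1},\qquad m=\frac{\operatorname{tr}\mathcal G}M,\qquad V=I+Z\mathcal GZ^TH .$$
W.h.p. $\mathcal G$ and $V$ have bounded norm, and $1/C\le m\le C$.

Let $m_i=f_i^T(E-Y_i)^{-1}f_i$. The Sherman–Morrison formula gives $V_{ii}=(1-h_im_i)^{-1}$. This is positive, because $1-h_im_i=\det(E-Y)/\det(E-Y_i)$. The two resolvents differ by a matrix of rank one and bounded norm. So the Hanson–Wright inequality gives $\max_i|m_i-m|=o_P(1)$. It follows that $1-mh_i\ge1/C$, and that $V_{ii}=(1-mh_i)^{-1}+o_P(1)$ uniformly in $i$.

Multiplying the rows of $Z$ by independent signs preserves its law and leaves $Y$ and the $Y_i$ unchanged. It multiplies $V_{ij}$ by the product of two of the signs. Under these signs, $\sum_{i\ne j}a_iV_{ij}z_j$ has mean zero and variance at most $2|a|^2\|V\|^2\max_jz_j^2$. Hence, for every $a$ that depends on $(G,s,z)$ and has $|a|=O_P(\sqrt N)$,
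$$a^TVz=a^T(I-mH)^{-1}z+o_P(N). \tag{11}$$

Finally, the identity $\operatorname{tr}[(E-Y)\mathcal G]=M-1$ reads $Em=1-\frac1M+\frac1M\sum_i(V_{ii}-1)$. Thus $E=\psi(1/m)+o_P(1)$. Convexity gives $\psi(1/m)\ge E_0+\psi'(1)(1/m-1)$. At $E=E_0$ this forces
$$m\ge1-o_P(1). \tag{12}$$

### D.4 The outlier and its eigenvector

The Schur complement of $E-Y$ in $E-F^THF$ equals $E-z^THVz/M$. Take $E=E_0$. The function $h/(1-mh)$ is non-decreasing in $m$. So (11), (12) and (10) give
$$\frac{z^THVz}M\ge\frac{z^TTz}M-o_P(1)\ge E_0+\eta-o_P(1).$$
The Schur complement is negative, so the top eigenvalue $E_*$ of $F^THF$ lies in $(E_0,C]$ w.h.p. Its unit eigenvector satisfies
$$v=v_1\big(1,\ \mathcal G(E_*)Z^THz/\sqrt M\big),\qquad Fv=v_1V(E_*)z/\sqrt M .$$
The vector multiplying $v_1$ in the first formula has bounded norm. Hence $|v\cdot w|=|v_1|\ge1/C$.

Let $\Lambda=I$ in Theorem 4, and $\Lambda=K=H^{1/2}$ in Theorems 3 and 6. In the latter cases $K\succeq H\succeq T/C$. So in all cases $s^T\Lambda s\ge N/C$ w.h.p. Also $\Lambda$ commutes with $H$, which gives $\Lambda(I-mH)^{-1}\succeq\Lambda/C$.

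Apply (11) with $a=\Lambda s$, and then the second identity of (5). For the CSBM that identity holds with $\omega/\alpha$ in place of $\beta$. For each $E$ we get, w.h.p.,
$$s^T\Lambda V(E)z\ge N/C,$$
with $C$ independent of $E$. The left side is $O(N)$-Lipschitz in $E$. Applying the bound on a fine finite grid therefore extends it to $E=E_*$. Thus $|s\cdot\Lambda Fv|\ge\sqrt N/C$.

This proves Theorem 4. In Theorems 3 and 6 the principal component of $KF$ is $u=KFv/\sqrt{E_*}$, so these follow too. ∎
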